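# Restarted Conjugate Gradient Iterative Hard Thresholding for Structured Sparsity with Restricted Isometry Constants up to 5/13

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Conjugate Gradient Iterative Hard Thresholding with restarts (CGIHT Restarted) and Normalized Iterative Hard Thresholding (NIHT) are analyzed for real vectors that are sparse in levels. Both algorithms, with exact line search and no backtracking, are shown to recover every such vector stably when the asymmetric restricted isometry constants satisfy $4U_{3k}+9L_{3k}\le5$. For symmetric constants this reads $\delta_{3k}\le5/13\approx0.385$, where the earlier guarantees give about $0.091$ for CGIHT Restarted and $0.236$ for NIHT. An example with two levels shows that $5/13$ cannot be replaced by any number greater than $1/2$.

**INDEX TERMS** Compressed sensing, conjugate gradient iterative hard thresholding, Lyapunov functions, restricted isometry property, sparsity in levels.

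## I. INTRODUCTION

### A. COMPRESSED SENSING WITH ADAPTIVE STEP SIZES

Compressed sensing asks for a sparse vector $x\in\mathbb R^n$ given a matrix $A\in\mathbb R^{m\times n}$ and measurements $y=Ax+e$. Hard thresholding algorithms alternate between a step that decreases $\|y-Az\|_2$ and a projection onto the sparsity model. NIHT [3] selects the step by a line search on the current support. CGIHT Restarted [2] runs the conjugate gradient method for as long as the support stays fixed. Neither step rule requires knowledge of the scale of $A$.

The closest earlier work is by Blanchard [1], who extended the guarantees for both algorithms to sparsity in levels and improved their constants. If all restricted isometry constants up to order $3k$ equal $\delta$, then [1, Thm. 1] covers NIHT for $\delta<0.224$ and [1, Thm. 2] covers CGIHT Restarted for $\delta<0.091$, after rounding. Inserting the thresholding inequality of Shen and Li [6] and Zhao and Luo [7] into the first proof gives $0.236$. We know of no better published constants for these two algorithms.

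Other step rules behave differently. Unit step iterative hard thresholding succeeds for $\delta_{3k}<0.618$ [7]. The original NIHT has a backtracking safeguard, and Cartis and Thompson [8] analyze that version through its stable points. As in [1], the algorithms below have no such safeguard.

### B. OUTLINE AND CONTRIBUTIONS

Section II specifies the model and the algorithms. Section III contains the recovery guarantees.

- Theorem 1 proves stable recovery by both algorithms when $(1+U_{3k})/(1-L_{3k})\le9/4$. This raises the symmetric constant for CGIHT Restarted by a factor greater than four. Ordinary sparsity is included as the case of one level.
- Theorem 2 assumes more, $\delta<2/11$ in the symmetric case, and gives a convergence factor of order $\delta$ with an explicit noise constant.

Section IV shows that both algorithms can fail, in a model with two levels, for every $\delta>1/2$. We do not determine the exact threshold between $5/13$ and $1/2$. Theorems 1 and 2 are proved in Appendix A.

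### C. NOTATION

Norms are Euclidean or spectral. For an index set $T$, the vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $A_T$ consists of the columns indexed by $T$. Vectors supported in $T$ are identified with elements of $\mathbb R^T$. A superscript $l$ on an algorithmic quantity marks the iteration. We write $r(z)=A^*(y-Az)$ and $\varphi=(1+\sqrt5)/2$.

## II. STRUCTURED SPARSITY

### A. SPARSITY IN LEVELS

**Definition 1 (Sparsity in Levels [4], [5]):** Partition $\{1,\dots,n\}$ into consecutive levels, and assign to level $j$ a local sparsity $k_j$ not exceeding its size. The set $\Sigma_{ck}$ consists of the vectors with at most $ck_j$ nonzero entries in level $j$ for every $j$. A *full support* is a set with exactly $k_j$ indices in each level $j$.

The map $\mathrm{DetectSupport}(w)$ returns a full support holding the $k_j$ largest magnitudes of $w$ in each level. Ties are broken arbitrarily.

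### B. GREEDY ALGORITHMS FOR STRUCTURED SPARSITY

**Algorithm 1 (CGIHT Restarted [1], [2]).** Start from a full support $T^0$ and a vector $x^0$ supported in $T^0$. For $l=0,1,\dots$:

1. Set $r^l=r(x^l)$ and $g^l=(r^l)_{T^l}$.
2. If $l=0$ or $T^l\ne T^{l-1}$, set $\beta^l=0$ (a *restart*). Otherwise set $\beta^l=\|g^l\|^2/\|g^{l-1}\|^2$.
3. Set $p^l=r^l+\beta^lp^{l-1}$.
4. Set $\alpha^l=\|g^l\|^2/\|A(p^l)_{T^l}\|^2$ and $w^l=x^l+\alpha^lp^l$.
5. Set $T^{l+1}=\mathrm{DetectSupport}(w^l)$ and $x^{l+1}=(w^l)_{T^{l+1}}$.

**Algorithm 2 (NIHT [1], [3]).** Run Algorithm 1 with a restart at every iteration.

The *standard initialization* is $T^0=\mathrm{DetectSupport}(A^*y)$ and $x^0=(A^*y)_{T^0}$.

The formulas are undefined when $g^l=0$. In that case we set $\beta^l=0$ and allow any $\alpha^l$ in the interval (1) below. One such choice is the reciprocal of the squared norm of a column of $A_{T^l}$. This convention is in force throughout.

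## III. RECOVERY GUARANTEES FOR SPARSITY IN LEVELS

**Definition 2 (Asymmetric Restricted Isometry Constants [1], [9]):** $L_{ck}$ and $U_{ck}$ are the least nonnegative numbers such that
$$(1-L_{ck})\|z\|^2\le\|Az\|^2\le(1+U_{ck})\|z\|^2\qquad\text{for all }z\in\Sigma_{ck}.$$
We put $\delta_{ck}=\max(L_{ck},U_{ck})$ and always assume $L_k<1$.

The proofs in [1], [2] expand the search direction into past residuals and bound them separately. We use instead that this combination is a multiple of a single residual, evaluated at an average of past iterates. For linear systems, this average is the classical minimal residual smoothing of conjugate gradients [10], [11]. What matters here is that the identity also holds off the support, where new indices are selected.

Set $\gamma^l=1$ and $z^l=x^l$ if $\beta^l=0$. Otherwise set
$$\gamma^l=1+\beta^l\gamma^{l-1},\qquad z^l=\frac{x^l+(\gamma^l-1)z^{l-1}}{\gamma^l}.$$
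Let $s^l=r(z^l)_{T^l}$ and $\omega^l=\alpha^l\gamma^l$.

**Lemma 1:** Write $T=T^l$, $B=A_T^*A_T$ and $g'=r((w^l)_T)_T$.

(a) We have $w^l=x^l+\omega^lr(z^l)$ and $\omega^l\|As^l\|^2=\|s^l\|^2$, and
$$\omega^l\in\left[\frac1{1+U_k},\frac1{1-L_k}\right].\tag{1}$$

(b) $\|g'\|\le\|(I-\omega^lB)s^l\|$.

(c) If iteration $l+1$ is not a restart, then $\|s^{l+1}\|\le\|(I-cB)s^l\|$ for every real $c$. If also $\beta^{l+1}\ne0$, then $1-1/\gamma^{l+1}=\|s^{l+1}\|^2/\|s^l\|^2$.

*Proof:* If $g^l=0$, then $s^l=g'=0$ and the claims are immediate. Otherwise let $l_0\le l$ be the last index with $\beta^{l_0}=0$. From $l_0$ onward the algorithm performs conjugate gradients on $T$, so $g^{l_0},\dots,g^l,g'$ are mutually orthogonal [10]. Induction gives
$$p^l=\|g^l\|^2\sum_{i=l_0}^l\frac{r^i}{\|g^i\|^2},\qquad\gamma^l=\|g^l\|^2\sum_{i=l_0}^l\frac1{\|g^i\|^2},$$
and shows that $z^l$ is the average of $x^{l_0},\dots,x^l$ with weights proportional to $\|g^i\|^{-2}$.

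Since $r$ is affine, $p^l=\gamma^lr(z^l)$. By orthogonality, $s^l$ is the point of least norm in the affine hull of $g^{l_0},\dots,g^l$, and
$$\|s^l\|^{-2}=\sum_{i=l_0}^l\|g^i\|^{-2}=\gamma^l\|g^l\|^{-2}.$$
This proves (a). Applied at $l$ and $l+1$, it also proves the last claim of (c).

The vector $g'=g^l-\omega^lBs^l$ is orthogonal to $g^l$ and $s^l$. Hence $\|g'\|^2=\langle g',(I-\omega^lB)s^l\rangle$, which gives (b). Finally, $(I-cB)s^l=s^l-(c/\omega^l)(g^l-g')$ lies in the affine hull of $g^{l_0},\dots,g^l,g'$, whose point of least norm is $s^{l+1}$. ∎

**Theorem 1 (CGIHT Restarted and NIHT):** There is an absolute constant $C$ with the following property. Let $y=Ax+e$ with $x\in\Sigma_k$, and suppose that
$$4U_{3k}+9L_{3k}\le5.\tag{2}$$
Then, from any initialization, the iterates of either algorithm satisfy
$$\|x^l-x\|\le\sqrt5\,(0.995)^l\,\|x^0-x\|+\frac{C\|e\|}{\sqrt{1-L_{3k}}}.\tag{3}$$
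In particular, (3) holds when $\delta_{3k}\le5/13$.

Condition (2) contains the earlier conditions for asymmetric constants as well. Both conditions of [1], and the variant obtained from [6], [7], imply $\varphi Y<1-L_k$, where $Y=U_{3k}+L_{3k}$. Put $D=1+U_{3k}$. Split $z\in\Sigma_{3k}$ into three disjointly supported vectors of $\Sigma_k$, and apply the triangle inequality for the seminorm $(D\|z\|^2-\|Az\|^2)^{1/2}$. This gives
$$Y\le3\bigl(D-(1-L_k)\bigr)<3(D-\varphi Y).$$
Therefore $Y<5D/9$, which implies (2).

The factor $0.995$ is uniform over (2) and has not been optimized. For smaller constants, Lemma 1 yields a faster rate.

**Theorem 2 (Explicit Rate):** Let $y=Ax+e$ with $x\in\Sigma_k$, and define
$$\rho=\frac{U_{3k}+L_{3k}}{1-L_k},\qquad\mu=\frac94\rho,\qquad\xi=\varphi\,\frac{\sqrt{1+U_{2k}}}{1-L_k}.$$
If $\rho<4/9$, then from any initialization CGIHT Restarted satisfies
$$\|x^l-x\|\le\mu^l\|x^0-x\|+\frac{\xi}{1-\mu}\|e\|.\tag{4}$$

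When all the constants equal $\delta$, the convergence factor in [1, Thm. 2] is at least $(1+\sqrt3)\rho$ and is of order $\sqrt\delta$ as $\delta\to0$. The factor in (4) is smaller and of order $\delta$.

## IV. A LIMIT ON RECOVERY GUARANTEES

**Theorem 3:** For every $\delta>1/2$ there are a model with two levels, a matrix with $\delta_{3k}\le\delta$, and a vector $x\in\Sigma_k$ with the following property. Given $y=Ax$ and the standard initialization, both algorithms have $g^l\ne0$ and $\|x^l-x\|\ge1$ for all $l$.

In the example, the first level sits at an incorrect stable point in the sense of [8]. The second level keeps the step size too small to leave it.

*Proof:* Take levels $\{1,2,3\}$ and $\{4,5\}$ with local sparsities $2$ and $1$. Fix $1/2<d<\min(\delta,1)$ and let
$$A^*A=\begin{pmatrix}1&0&d&0&0\\0&1&\tau&0&0\\d&\tau&1&\tau&\tau\\0&0&\tau&1+d&-\tau\\0&0&\tau&-\tau&1+d\end{pmatrix},\qquad x=(0,-1/\tau,1,0,0).$$
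At $\tau=0$ the displayed matrix has spectrum in $[1-d,1+d]$. For small $\tau>0$, such an $A$ therefore exists and has $\delta_{3k}\le\delta$.

We have $A^*y=(d,\tau-1/\tau,0,\tau,\tau)$. Up to exchanging indices $4$ and $5$, the initial iterate thus has the form
$$(d,\tau-1/\tau,0,c,0),\qquad\frac\tau{1+d}<c\le\tau.$$
At any point of this form, the residual is
$$\bigl(0,\;0,\;1-d^2-\tau^2-\tau c,\;\tau-(1+d)c,\;\tau(1+c)\bigr).$$
Its restriction to the support is a nonzero multiple of the fourth unit vector. A restart therefore uses the step $1/(1+d)$ and produces
$$w=\left(d,\;\tau-\frac1\tau,\;\frac{1-d^2-\tau^2-\tau c}{1+d},\;\frac\tau{1+d},\;\frac{\tau(1+c)}{1+d}\right).$$
For small $\tau$ we have $0<w_3<1-d<d<|w_2|$ and $w_4<w_5\le\tau$. The next iterate has the same form with indices $4$ and $5$ exchanged. Hence every iteration is a restart, and index $3$ is never selected. ∎

## V. CONCLUSION

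CGIHT Restarted and NIHT both recover vectors that are sparse in levels whenever $\delta_{3k}\le5/13$. For each algorithm, the best symmetric constant valid for all level structures lies in $[5/13,1/2]$. Finding its exact value remains open. Our results make no claim about CGIHT without restarts.

## APPENDIX A
## PROOFS

A long step can overshoot on newly selected indices, so the Euclidean error need not decrease. We use a Lyapunov function that discounts errors on the current support in directions of large curvature. Its decrease is proved by adding nonnegative multiples of quadratic constraints, as in performance estimation [12] and the method of integral quadratic constraints [13]. Decimals in definitions and identities are exact.

### A. TECHNICAL LEMMAS

Fix a full support $S\supseteq\operatorname{supp}(x)$ and an iteration $l$. Put $T=T^l$, $T'=T^{l+1}$, and
$$\Omega=S\cup T\cup T',\qquad M=S\setminus T,\qquad M'=S\setminus T',\qquad N'=T'\setminus S.$$
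Vectors in $\mathbb R^n$ are restricted to $\Omega$. Let $H=A_\Omega^*A_\Omega$, $B=A_T^*A_T$, $w=w^l$ and $u=w-x$. The first lemma is the inequality of [6], [7] applied level by level.

**Lemma 2:** We have $\|w_{M'}\|\le\|u_{N'}\|$. Every vector $\zeta$ satisfies
$$(\|\zeta_{M'}\|+\|\zeta_{N'}\|)^2+\|\zeta_{T'}\|^2\le\varphi^2\|\zeta_{S\cup T'}\|^2.\tag{5}$$
Consequently $\|x^{l+1}-x\|\le\varphi\|u_{S\cup T'}\|$.

*Proof:* The sets $M'$ and $N'$ have the same size in each level, and $w=u$ on $N'$. The first claim thus follows from the selection rule. Inequality (5) follows from $(p+q)^2+q^2\le\varphi^2(p^2+q^2)$. For the last claim, use $\|x_{M'}\|\le\|u_{M'}\|+\|w_{M'}\|$. ∎

Until the proof of Theorem 2, assume (2) and divide $A,y,e$ by $\sqrt{1-L_{3k}}$. For a given starting point this does not change the iterates. Now $I\preceq H\preceq\frac94I$ and $\omega^l\in[4/9,1]$. Let $\varepsilon$ be the norm of the rescaled noise. All constants implied by $O(\cdot)$ are absolute. Define
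$$\Psi(z)=\frac{41\|z\|^2-16\|Az\|^2}{25},\qquad V^l=\|x_{S\setminus T^l}\|^2+\Psi\bigl((x^l-x)_{T^l}\bigr).$$
On $\mathbb R^\Omega$,
$$\Psi(z)=\|z\|^2-\tfrac{16}{25}\langle z,(H-I)z\rangle=\tfrac15\|z\|^2+\tfrac{16}{25}\langle z,(\tfrac94I-H)z\rangle.\tag{6}$$
Hence $\sqrt\Psi$ is a norm there, and
$$\tfrac15\|x^l-x\|^2\le V^l\le\|x^l-x\|^2.\tag{7}$$
For a step size $\alpha\in[4/9,1]$ we always write
$$a=1-\alpha,\qquad b=\tfrac94\alpha-1=\tfrac54-\tfrac94a.$$

**Lemma 3:** Let $h,z\in\mathbb R^\Omega$, $v=\alpha(H-I)h$ and $\bar v=\alpha(\frac94I-H)h$.

(a) $\langle v,\bar v\rangle\ge0$.

(b) If $t'\ge\frac{25}{16}\alpha t^2$, then $\Psi(z)\le\|z\|^2+2t\langle z,v\rangle+t'\langle h,v\rangle$.

(c) If $\chi'\ge\frac{25}{16}\alpha\chi^2$, then $\Psi(z)\ge\frac15\|z\|^2+2\chi\langle z,\bar v\rangle-\chi'\langle h,\bar v\rangle$.

(d) If $\alpha\|Az\|^2=\|z\|^2$, $\eta,\nu\ge0$ and $\eta\nu\ge\sigma^2a$, then $\eta\langle h,v\rangle-2\sigma\langle z,v\rangle+\nu\|z\|^2\ge0$.

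(e) If $z$ is supported in $T$, then $\|(Hz)_{\Omega\setminus T}\|^2\le\langle z,(B-I)(\frac94I-B)z\rangle$.

*Proof:* The matrices $H-I$ and $\frac94I-H$ are positive semidefinite, and so is their product. This gives (a), and expanding the product gives (e).

For (b), expand the quadratic form of $H-I$ at $z+\frac{25}{16}\alpha th$ and use (6). For (c), do the same with $\frac94I-H$ at $z-\frac{25}{16}\alpha\chi h$.

In (d), $\langle z,\alpha(H-I)z\rangle=a\|z\|^2$. The Cauchy–Schwarz inequality then gives $\langle z,v\rangle^2\le a\|z\|^2\langle h,v\rangle$, which implies the claim. ∎

### B. NIHT

The next lemma covers every NIHT step and every restart of CGIHT.

**Lemma 4:** If $\beta^l=0$, then $\sqrt{V^{l+1}}\le\sqrt{0.99\,V^l}+O(\varepsilon)$.

*Proof:* Let $\alpha=\alpha^l$, $h=x^l-x$, $v=ah-u$ and $\bar v=bh+u$. Suppose first that $e=0$. Then $u=(I-\alpha H)h$, so $v$ and $\bar v$ are the vectors of Lemma 3.

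*Step 1: multipliers.* We use three ranges of $a$. Range III corresponds to $0\le b\le1/4$.

| | I: $0\le a\le\frac13$ | II: $\frac13\le a\le\frac49$ | III: $\frac49\le a\le\frac59$ |
|---|---|---|---|
| $\lambda$ | $1.2$ | $1.2$ | $3$ |
| $t$ | $0.7$ | $0.7$ | $0$ |
| $t'$ | $0.77\alpha$ | $0.77\alpha$ | $0$ |
| $\chi$ | $0.2+a$ | $0.2+a$ | $0.84-1.4b$ |
| $\chi'$ | $0.07+0.7a$ | $0.07+0.7a$ | $7\chi/12$ |
| $\eta$ | $0.19+2.27a$ | $0.19+2.27a$ | $0$ |
| $\sigma$ | $1.4$ | $1.2$ | $0$ |
| $\nu$ | $0.41+a$ | $0.54$ | $0$ |

These satisfy the hypotheses of Lemma 3. For (b), $\frac{25}{16}(0.7)^2<0.77$. For (c), in ranges I and II,
$$\tfrac{25}{16}\alpha\chi^2=0.0625+0.5625a+\tfrac{25}{16}a^2(0.6-a)\le0.0625+0.704a\le\chi'.$$
In range III, $\frac{25}{16}\alpha\chi=\frac7{12}(1+b)(1-\frac53b)\le\frac7{12}$.

For (d), in range I we have $\eta\nu-\sigma^2a=0.0779-0.8393a+2.27a^2$, which has negative discriminant. In range II the difference is $0.1026-0.2142a>0$.

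*Step 2: reduction to single coordinates.* Apply Lemma 3(b) to $u_{T'}$ and Lemma 3(c) to $h_T$. Add the following three nonnegative quantities:

- $\lambda\langle v,\bar v\rangle$;
- the expression in Lemma 3(d) for $z=(h-u)_T=-\alpha g^l$;
- $\frac85(\|u_{N'}\|^2-\|w_{M'}\|^2)$.

The result is
$$V^{l+1}-V^l\le\sum_{i\in\Omega}(P_i+R_i+J_i).\tag{8}$$
Dropping the coordinate index, $R=\lambda v\bar v+(\eta+t')hv+\chi'h\bar v$, and
$$P=\begin{cases}u^2+2tuv&\text{on }S\cap T',\\ \frac{13}5u^2+2tuv&\text{on }N',\\ x^2-\frac85w^2&\text{on }M',\end{cases}\qquad J=\begin{cases}-h^2&\text{on }M,\\ \nu(h-u)^2-2\sigma(h-u)v-2\chi h\bar v-\frac15h^2&\text{on }T.\end{cases}$$
Both $P$ and $J$ vanish elsewhere.

We show that each summand is at most $-0.01h^2$. Outside $S\cup T$ we have $h=0$, and the summand is $(\frac{13}5-2t-\lambda)u^2\le0$. Each remaining form $F_0h^2+F_1hu+F_2u^2$ will have $F_2<0$. It then suffices to bound its *peak* $F_0+F_1^2/(4|F_2|)$ by $-0.01$.

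*Step 3: indices in $M$.* Here $P$ is either $u^2+2tuv$ or $h^2-\frac85(h-u)^2$. Write $R=R_0h^2+R_1hu-\lambda u^2$.

In ranges I and II,
$$R_0=0.0875+3.1775a-2.775a^2\le0.952,\qquad R_1=3.1a-2.39.$$
The two peaks are
$$R_0-1+\frac{(2.39-4.5a)^2}{6.4}\qquad\text{and}\qquad R_0-1.6+\frac{(0.81+3.1a)^2}{11.2}.$$
The first is convex in $a$ and is below $-0.019$ at $a=0$ and $a=4/9$. The second is at most $0.952-1.6+0.428<-0.2$.

In range III,
$$R_0=\tfrac{647}{300}b-2.15b^2\le0.405,\qquad R_1=\tfrac{647}{300}-5.15b.$$
The first peak is $R_0-1+R_1^2/8\le0.405-1+0.582<-0.01$. The second is $R_0-1.6+(3.2+R_1)^2/18.4$. As a polynomial in $b$, it has constant term below $-0.04$ and negative linear and quadratic coefficients.

*Step 4: indices in $T$.* Since $x=w-u$, we have $x^2-\frac85w^2\le\frac83u^2$. Thus $P\le\max(P^{(1)},P^{(2)})$, where
$$P^{(1)}=\tfrac83u^2,\qquad P^{(2)}=\tfrac{13}5u^2+2tuv.$$
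In ranges I and II, $P^{(2)}=1.2u^2+1.4a\,hu$. In range III, $P^{(2)}\le P^{(1)}$. Expanding $R+J$ gives
$$\begin{aligned}
\text{I:}&\quad(-0.2025-0.2225a+1.725a^2)h^2+(1.9a-0.81)hu+(a-3.59)u^2,\\
\text{II:}&\quad(-0.0725-0.8225a+1.725a^2)h^2+(3.5a-1.47)hu-3.06u^2,\\
\text{III:}&\quad(-0.2+\tfrac{143}{300}b+0.65b^2)h^2+(\tfrac{143}{300}-2.35b)hu-3u^2.
\end{aligned}$$
For fixed $(h,u)$, each form $R+J+P^{(j)}$ is convex in $a$ on each range. Only the endpoints need checking, and the peaks there have the following upper bounds.

| Endpoint | with $P^{(1)}$ | with $P^{(2)}$ |
|---|---|---|
| I, $a=0$ | $-0.024$ | $-0.133$ |
| I, $a=1/3$ | $-0.071$ | $-0.074$ |
| II, $a=1/3$ | $-0.096$ | $-0.151$ |
| II, $a=4/9$ | $-0.092$ | $-0.029$ |
| III, $b=1/4$ | $-0.030$ | $-0.030$ |
| III, $b=0$ | $-0.029$ | $-0.029$ |

By (7) and (8), $V^{l+1}\le V^l-0.01\|h\|^2\le0.99V^l$.

*Step 5: noise.* In general $u=(I-\alpha H)h+O(\varepsilon)$, so $v$ and $\bar v$ differ by $O(\varepsilon)$ from the vectors of Lemma 3. Lemma 2 and the identity $\alpha\|Ag^l\|^2=\|g^l\|^2$ remain exact. The multipliers are bounded, so (8) acquires an error $O(\varepsilon\|h\|+\varepsilon^2)$. Steps 3 and 4 hold for all real $h,u$. Hence
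$$V^{l+1}\le0.99V^l+O(\varepsilon\sqrt{V^l}+\varepsilon^2),$$
which proves the lemma. ∎

*Proof of Theorem 1 (NIHT):* Iterate Lemma 4, sum the geometric series, and use (7) and $\sqrt{0.99}<0.995$. ∎

### C. CGIHT

Between restarts, we compare the update with a gradient step from the noiseless least squares fit on $T$. The error of that fit is
$$h^\circ=-x_M+B^{-1}(Hx_M)_T,\qquad\text{so that}\quad(Hh^\circ)_T=0.$$
Put $u^\circ(\alpha)=(I-\alpha H)h^\circ$ and
$$G(\alpha,\alpha_0)=\bigl(\|u^\circ(\alpha_0)_{M'}\|+\|u^\circ(\alpha)_{N'}\|\bigr)^2+\Psi\bigl(u^\circ(\alpha)_{T'}\bigr).$$

**Lemma 5:** For each $\alpha\in[4/9,1]$ there is $\alpha_0\in[0,\alpha]$ such that $G(\alpha,\alpha_0)\le(0.87-1.71ab)\|x_M\|^2$.

*Proof:* We first prove $G\le K\|x_M\|^2$ at four points, without using how $T'$ was selected.

| $\alpha$ | $1$ | $4/5$ | $8/13$ | $4/9$ |
|---|---|---|---|---|
| $\alpha_0$ | $4/7$ | $3/5$ | $8/13$ | $4/9$ |
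| $K$ | $0.82$ | $0.56$ | $0.455$ | $0.82$ |

Within this proof write $h=h^\circ$, $u=u^\circ(\alpha)$, $v=ah-u$ and $\bar v=bh+u$. On $T$ we have $u=h$, $v=-\alpha h$ and $\bar v=\frac94\alpha h$.

At the last two points, (5) and Lemma 3(a) give $G\le\varphi^2(\|u\|^2+\lambda\langle v,\bar v\rangle)$ with $\lambda=4/(9\alpha^2)>1$. The coordinate form $u^2+\lambda v\bar v$ vanishes on $T$ and is nonpositive outside $S\cup T$. On $M$ it is at most $\frac{25}{144}h^2$ for $\alpha=8/13$ and at most $\frac5{16}h^2$ for $\alpha=4/9$. Multiplying by $\varphi^2$ gives the stated bounds.

At the first two points take, respectively,
$$(c,c',t,t',\lambda)=(\tfrac75,\tfrac72,\tfrac12,\tfrac{25}{64},\tfrac75)\qquad\text{and}\qquad(\tfrac85,\tfrac83,\tfrac25,\tfrac15,\tfrac95).$$
Since $1/c+1/c'=1$, Lemma 3(a) and (b) give
$$G\le c'\|u^\circ(\alpha_0)_{M'}\|^2+c\|u_{N'}\|^2+\|u_{T'}\|^2+2t\langle u_{T'},v\rangle+t'\langle h,v\rangle+\lambda\langle v,\bar v\rangle.$$
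A coordinate outside $S\cup T$ contributes $(1+c-2t-\lambda)u^2=0$. A coordinate in $T$ contributes at most
$$\bigl(\max(c',1+c)-t'\alpha-\tfrac94\lambda\alpha^2\bigr)h^2\le0.$$
The contributions on $M$ are as follows.

| | on $M\cap T'$ | on $M\cap M'$ |
|---|---|---|
| $\alpha=1$ | $-\frac{137}{64}hu-\frac75u^2$ | $\frac1{14}(3h+4u)^2-\frac{137}{64}hu-\frac75u^2$ |
| $\alpha=\frac45$ | $0.328h^2-1.12hu-1.6u^2$ | $\frac16(h+3u)^2+0.328h^2-1.28hu-1.8u^2$ |

Both peaks in the first row are below $0.82$. Those in the second row equal $0.524$ and $0.56$. This proves the four bounds.

With $T'$ fixed, $G$ is jointly convex in $(\alpha,\alpha_0)$. We may therefore interpolate $\alpha_0$ and $K$ linearly between consecutive points. It remains to check that $K+1.71ab\le0.87$.

- For $\alpha\in[4/5,1]$, the sum equals $0.82+0.8375a-3.8475a^2<0.866$.
- For $\alpha\in[8/13,4/5]$, use $K\le0.56$ and $ab\le25/144$.
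- For $\alpha\in[4/9,8/13]$, use $K=0.82-0.949b$ and $1.71ab\le0.95b$, with $b\le5/13$. ∎

Between restarts the Lyapunov function is
$$W^l=0.88\,\|x_{S\setminus T^l}\|^2+1.35\,\|s^l\|^2.$$

**Lemma 6:** Every iteration satisfies $\sqrt{V^{l+1}}\le\sqrt{0.99\,W^l}+O(\varepsilon)$.

*Proof:* Let $\alpha=\omega^l$, $s=s^l$ and $\zeta=u-u^\circ(\alpha)$. Any $z$ supported in $T$ satisfies
$$z-x=h^\circ-B^{-1}r(z)_T+O(\varepsilon).$$
Apply this to $w_T$ and to $z^l$, and use Lemma 1(a). This gives
$$\zeta=-B^{-1}g'+\alpha(HB^{-1}s)_{\Omega\setminus T}+O(\varepsilon).$$
The first two terms have disjoint supports. By $B\succeq I$, Lemma 1(b) and Lemma 3(e), the sum of their squared norms is at most
$$\bigl\langle s,\bigl[(I-\alpha B)^2+\alpha^2(B-I)(\tfrac94I-B)\bigr]s\bigr\rangle=ab\|s\|^2.$$
The equality holds because the $B^2$ terms cancel and $\alpha\langle s,Bs\rangle=\|s\|^2$. Thus $\|\zeta\|\le\sqrt{ab}\,\|s\|+O(\varepsilon)$.

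Take $\alpha_0$ from Lemma 5. We claim that every $i\in M'$ satisfies
$$|x_i|\le|u^\circ(\alpha_0)_i|+|w_i|+|\zeta_i|.$$
If $i\in T$, this follows from $x_i=w_i-h^\circ_i-\zeta_i$ and $u^\circ(\alpha_0)_i=h^\circ_i$. If $i\notin T$, it follows from
$$-x_i=u^\circ(\alpha_0)_i+\alpha_0(Hh^\circ)_i,\qquad\alpha(Hh^\circ)_i=\zeta_i-w_i,\qquad0\le\alpha_0\le\alpha.$$
Now use $\|w_{M'}\|\le\|u^\circ(\alpha)_{N'}\|+\|\zeta_{N'}\|$, the triangle inequality and (5). We obtain
$$\sqrt{V^{l+1}}\le\sqrt{G(\alpha,\alpha_0)}+\varphi\|\zeta\|\le\sqrt{0.87-1.71ab}\,\|x_M\|+\varphi\sqrt{ab}\,\|s\|+O(\varepsilon).$$
The Cauchy–Schwarz inequality completes the proof, because
$$\frac{0.87-1.71ab}{0.88}+\frac{\varphi^2ab}{1.35}\le\frac{0.87}{0.88}<0.99.\qquad∎$$

**Lemma 7:** If iteration $l$ is a restart and iteration $l+1$ is not, then $\sqrt{W^{l+1}}\le\sqrt{0.99\,V^l}+O(\varepsilon)$.

*Proof:* Let $h=x^l-x$. Then $s^l=-Bh_T+(Hx_M)_T+O(\varepsilon)$, and Lemma 1(c) gives $\|s^{l+1}\|\le\|(I-B/2)s^l\|$. Write the eigenvalues of $B$ as $1+\theta$ with $0\le\theta\le5/4$. On this interval,
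$$\tfrac14(1-\theta^2)^2\le0.4(1-0.64\theta),\qquad\tfrac14(1-\theta)^2\theta(\tfrac54-\theta)\le0.036.\tag{9}$$
For the first inequality, consider $[0,\frac12]$, $[\frac12,1]$ and $[1,\frac54]$. The left side is at most $0.25$, $0.141$ and $0.08$, while the right side is at least $0.272$, $0.144$ and $0.08$. For the second, the maximum occurs at the smaller root of $16\theta^2-23\theta+5$ and is below $0.0353$.

The first inequality in (9) gives $\|(I-B/2)Bh_T\|^2\le0.4\,\Psi(h_T)$. The second, with Lemma 3(e), bounds the squared norm of the map $z\mapsto(H(I-B/2)z)_M$ on $\mathbb R^T$ by $0.036$. Passing to its adjoint gives
$$\|s^{l+1}\|\le\sqrt{0.4\,\Psi(h_T)}+\sqrt{0.036}\,\|x_M\|+O(\varepsilon).$$
Since $1.35\,(0.4/0.99+0.036/0.11)<1$, the Cauchy–Schwarz inequality yields
$$\sqrt{1.35}\,\|s^{l+1}\|\le\bigl(0.99\,\Psi(h_T)+0.11\|x_M\|^2\bigr)^{1/2}+O(\varepsilon).$$
As $T^{l+1}=T$, the lemma follows from the definition of $W^{l+1}$. ∎

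*Proof of Theorem 1 (CGIHT Restarted):* Put $\Phi^l=\sqrt{V^l}$ if iteration $l$ is a restart, and $\Phi^l=\sqrt{W^l}$ otherwise. Lemmas 4 and 6 give
$$\sqrt{V^{l+1}}\le\sqrt{0.99}\,\Phi^l+O(\varepsilon)\qquad\text{for all }l.\tag{10}$$
We claim that $\Phi^{l+1}$ obeys the same bound. If $l+1$ is a restart, this is (10). If $l$ is a restart and $l+1$ is not, it is Lemma 7.

If neither is a restart, Lemma 1(c) with $c=1/2$ gives $\|s^{l+1}\|\le\|s^l\|/2$. Hence
$$W^{l+1}\le0.66\|x_M\|^2+0.25W^l\le0.66V^{l+1}+0.25W^l,$$
and (10) proves the claim.

It follows that $\Phi^l\le(0.995)^l\|x^0-x\|+O(\varepsilon)$. Combining this with (7) and (10) and undoing the normalization gives (3). ∎

*Proof of Theorem 2:* We use the original scaling of $A$. Let $D_l=\|x^l-x\|$ and $E_l=\|x^l-z^l\|$. By Lemma 1(a),
$$u=(I-\omega^lH)(x^l-x)+\omega^lH(x^l-z^l)+\omega^lA_\Omega^*e.$$
The interval (1) gives $\|I-\omega^lH\|\le\rho$, as in [1, Lemma 5]. Lemma 2 therefore yields
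$$D_{l+1}\le\varphi\rho D_l+\varphi(1+\rho)E_l+\xi\|e\|.\tag{11}$$
If $\beta^{l+1}=0$, then $E_{l+1}=0$. Otherwise $x^{l+1}-z^{l+1}=(1-1/\gamma^{l+1})(x^{l+1}-z^l)$. Moreover,
$$\min_c\|I-cB\|\le\frac{U_k+L_k}{2+U_k-L_k}\le\frac\rho2.$$
By Lemma 1(c), in both cases
$$E_{l+1}\le\tfrac14\rho^2(D_{l+1}+D_l+E_l).\tag{12}$$

The case $\rho=0$ is now immediate, so assume $\rho>0$. Let $Y_l$ be the right side of (4), so that $Y_{l+1}=\mu Y_l+\xi\|e\|$. We prove by induction that $D_l\le Y_l$ and $E_l\le\rho Y_l/4$. Both hold at $l=0$.

Since $\varphi(1+(1+\rho)/4)<9/4$, inequality (11) gives $D_{l+1}\le Y_{l+1}$. Then (12) and $Y_l\le Y_{l+1}/\mu$ give
$$E_{l+1}\le\frac\rho4\left(\frac49+\frac{10\rho}9\right)Y_{l+1}\le\frac\rho4Y_{l+1}.\qquad∎$$
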